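# ON THE COST OF MAKING A COMPLEX POLYNOMIAL SMALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monic polynomial of degree $d$ with coefficients in the unit disc. Shub and Smale found a point with $|f(z)|<\varepsilon$ in an average of $O(d+|\log\varepsilon|)$ Newton–Euler iterations. Working, as they did, in exact arithmetic, we give a randomized algorithm that uses an average of $O(\ell^2\log\ell)$ evaluations of $f$ and $f'$, where $\ell$ is about $\log\log(d/\varepsilon)$. For small $\varepsilon$ and $|\log\varepsilon|\le d\le1/\varepsilon$ this is optimal up to a factor $O(\log^2\ell)$. If the coefficients are given and $1/\varepsilon$ is at most a fixed power of $d$, a deterministic algorithm uses $O(d)$ operations. For uniformly distributed coefficients, a point from which Newton's method converges quadratically is found at an average cost bounded independently of $d$.

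**Key words.** polynomial, approximate zero, Newton, evaluation, lower bound, average

**1.** This paper concerns the cost of finding one zero of a complex polynomial. Let $d\ge2$ and
$$P_d(1)=\Big\{f(z)=\sum_{j=0}^d a_jz^j \;\Big|\; a_d=1,\ |a_j|\le1\Big\}.$$
The zeros of such a polynomial lie in $|z|<2$. Our first problem is to find, for $f\in P_d(1)$ and $0<\varepsilon\le\frac12$, a point where $|f|<\varepsilon$.

Theorem A of Shub–Smale (1986), hereafter [S-SII], does this in an average of $O(d+|\log\varepsilon|)$ iterations. Each uses about $\max(\log d,\log|\log\varepsilon|)$ derivatives of $f$. Problem (7) of that paper asks whether the $d$ can be eliminated from its estimates. With a different algorithm, both terms can be made doubly logarithmic.

An *evaluation* returns $f(z)$ and $f'(z)$ at a point $z$ of our choice. Logarithms are natural unless a base is shown. Put
$$L=\max\big(32,\lceil\log_2(8(d+1)/\varepsilon)\rceil\big),\qquad \ell=\log L .$$

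ALGORITHM $(\mathrm W)_\varepsilon$.

(1) If $d<6L$, let $g=f$. Otherwise draw $z_0$ uniformly from the unit circle and let $g(w)=f(z_0(1+6Lw/d))$.

(2) Run the search of § 2 on $g$ and on $g-\varepsilon/2$. If either run returns a $w$ with $|g(w)|<\varepsilon$, output the corresponding $z$ and stop.

(3) Otherwise begin a new cycle at (1).

**THEOREM A.** *Let $f\in P_d(1)$ and $0<\varepsilon\le\frac12$. Algorithm $(\mathrm W)_\varepsilon$ stops almost surely, at a point where $|f|<\varepsilon$. On average it uses at most $4$ cycles and $O(\ell^2\log\ell)$ evaluations.*

The average is over the random choices of the algorithm, and the implied constant is universal.

Newton's method suggests that the true order should be $\ell$. It is not: the exponent $2$ is correct.

**THEOREM B.** *There are universal constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $d\ge|\log\varepsilon|$ and $\ell_0=\log|\log\varepsilon|$. For every randomized algorithm that sees $f$ only through evaluations, there is an $f\in P_d(1)$ on which it has probability less than $\frac12$ of producing a point with $|f(z)|<\varepsilon$ within $c\,\ell_0^2/\log\ell_0$ evaluations.*

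If also $d\le1/\varepsilon$, then $\ell=\ell_0+O(1)$, and the two bounds differ by a factor $O(\log^2\ell)$.

Next suppose that the coefficients are stored in memory, and count all the work. An *operation* is an arithmetic operation, comparison or square root on real numbers. Square roots serve only to produce roots of unity.

**THEOREM C.** *Let $f\in P_d(1)$, $0<\varepsilon\le\frac12$ and $|\log\varepsilon|\le d/\log^5d$. A deterministic algorithm finds a point with $|f(z)|<\varepsilon$ in*
$$O\Big(d\,\log\Big(2+\frac{|\log\varepsilon|}{\log d}\Big)\Big)$$
*operations. For fixed $a$ and $d^{-a}\le\varepsilon\le\frac14$ this is $O(d)$, and no deterministic algorithm has worst case cost of smaller order.*

The corresponding count in [S-SII] is $O(d^2+d|\log\varepsilon|)$ on average.

Finally we average over $f$, using normalized Lebesgue measure on $P_d(1)$. Write $z_t$ for the $t$th Newton iterate of $z$. Following current usage, which goes back to Smale (1986), we call $z$ an *approximate zero* if for some zero $\zeta$ of $f$
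$$|z_t-\zeta|\le2^{1-2^t}|z-\zeta|\qquad(t\ge0).$$

**THEOREM D.** *A deterministic algorithm stops for almost every $f\in P_d(1)$. Whenever it stops, its output is an approximate zero, with $|f(z_t)|\le2^{-2^t}$ for all $t$. Its average number of operations is bounded by a universal constant.*

*Remark* 1. Theorem B of [S-SII] has a more demanding stopping rule, $|f(z)|<\varepsilon_f$, where $\varepsilon_f$ is $(2d)^{-4d}$ times the modulus of the discriminant. It uses an average of $O(d\log d)$ iterations. From the output of Theorem D, that rule is met after at most $2+\log_2(1+|\log\varepsilon_f|)$ Newton steps. The mean of $|\log\varepsilon_f|$ is $O(d\log d)$ by [S-SII, § 2, Proposition 7c]. By concavity the mean number of steps is therefore $O(\log d)$. The constant in Theorem D does not include these steps or the computation of $\varepsilon_f$.

*Remark* 2. Arithmetic is exact throughout, and our constants are large. The theorems concern the problems posed in [S-SII]; they say nothing new about the Newton–Euler scheme itself.

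We now review earlier work. Path lifting was developed further by Kim–Sutherland (1994) and Kim–Martens–Sutherland (2018). The latter bound the number of steps in terms of the critical values of $f$, with all derivatives used at each step. For the size of the set of approximate zeros of a random polynomial, see Smale (1986) and Friedman (1990).

Renegar (1987) showed that in fixed degree the arithmetic cost of accuracy $2^{-b}$ has order $\log b$. For $b\ge d$, all zeros can be found in $O(d\log^5d\log b)$ operations by Neff–Reif (1996), and in $O(d\log^2d(\log^2d+\log b))$ by Pan (2002). Feng–Nir (2026) question parts of the analysis of the latter algorithm, which we do not use. Theorem C removes all the logarithmic factors for our problem at polynomial accuracy.

In the evaluation model, Louis–Vempala (2016) find the largest zero of a polynomial with only real zeros in $O(b\log d)$ evaluations. Pan (2018), (2023) treats the complex zeros in an isolated disc, at a cost that grows with their number. We know of no published bound for all of $P_d(1)$ that grows more slowly than $\log d$, and of no lower bound beyond the order $\log|\log\varepsilon|$.

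Several of our tools are borrowed. Moroz (2021) exploits the fact that a polynomial with bounded coefficients behaves, on small discs near the unit circle, like one of low degree. We show that one such disc is enough, and that it is easily found. Inside it we use Weyl's subdivision, accelerated at clusters as in Renegar (1987). The sums with which we count zeros are those of Delves–Lyness (1967) and Schönhage (1982). Pan uses them, with randomization, for exclusion tests and for compressing a disc around a cluster. Lemma 1 below makes them count with small relative error, and requires no isolation.

Theorem A is proved in § 2, Theorem B in § 3, and Theorems C and D in § 4.

**2.** This section contains the proof of Theorem A. We write $D(c,r)$ for the closed disc with center $c$ and radius $r$. Zeros are counted with multiplicity. The letter $C$ denotes various universal constants. A further universal constant $K$ is taken large in terms of these, and the $O$ terms may depend on it.

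Suppose $6L\le d$. Put $h=6L/d$, and for $|z_0|=1$ put $g(w)=f(z_0(1+hw))$. Since $|g(w)|\le(d+1)e^{6L|w|}$, we have
$$|g(w)|+1\le2^{L+9L|w|}.\tag{1}$$
Call $z_0$ *good* if $|g(1)|\ge2^{5L}$.

**PROPOSITION 1.** a) *At least half of the unit circle is good.*

b) *If $z_0$ is good and $T$ is a polynomial with $|T-g|\le1$ on $D(0,1)$, then $T$ takes the value $0$ or the value $\varepsilon/2$ in $|w|<2$.*

*Proof.* Let $\rho=1+h$. Since $h\le1$, we have $\rho^d\ge2^{hd}=2^{6L}$. The function
$$X(z_0)=\log\frac{(d+1)\rho^d}{|f(\rho z_0)|}$$
is nonnegative. As $f$ is monic, Jensen's formula shows that its mean is at most $\log(d+1)$. So $X\le2\log(d+1)$ on at least half of the circle, and there $|g(1)|\ge\rho^d/(d+1)\ge2^{5L}$.

For b) we use Schottky's theorem in the form of Ahlfors (1938): if $\varphi$ is analytic in $|x|<1$ and omits $0$ and $1$, then
$$\log|\varphi(x)|\le\frac{1+|x|}{1-|x|}\,\big(7+\log^+|\varphi(0)|\big).$$
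If b) fails, this applies to $\varphi(x)=2T(2x)/\varepsilon$. We have $|\varphi(0)|\le2(d+2)/\varepsilon\le2^L$, so $|\varphi(\frac12)|\le e^{21}2^{3L}<2^{4L}$. But $|\varphi(\frac12)|\ge2^{5L}-1$. Q.E.D.

**PROPOSITION 2.** *There is a randomized search that makes $O(\ell^2\log\ell)$ evaluations of a polynomial $G$ and has the following property. Suppose that $G$ has a zero in $D(0,2)$ and that*
$$|G(w)|\le2^{L+9L|w|}\ \text{ for all }w,\qquad\max_{|w|\le1}|G(w)|\ge1 .$$
*Then with probability at least $\frac12$ the search returns a $w$ with $|G(w)|\le2^{-L}$.*

We prepare the proof with three lemmas.

**LEMMA 1.** *Let $\xi_1,\dots,\xi_m\in\mathbb C$ and let $j$ be a positive integer. Let $v=e^{t+i\theta}$, where $t$ is uniform in an interval of length $\Lambda$ and $\theta$ is an independent uniform angle. Let $n$ be the number of $i$ with $|\xi_i|\le|v|$. Then, except with probability $C\log(2m)/(j\Lambda)$,*
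$$\Big|\sum_{i=1}^m\frac1{1-(\xi_i/v)^j}-n\Big|\le\frac{n+1}{40}.$$

*Proof.* Put $x_i=\log|\xi_i|$, numbered in increasing order, and $y_i=(\xi_i/v)^j$. Call $t$ *regular* if every interval $(t,t+u]$ contains at most $ju/2$ terms of the sequence $x_1,x_2,x_4,x_8,\dots$. This sequence has at most $1+\log_2m$ terms. By the Hardy–Littlewood maximal inequality, the irregular $t$ form a set of measure at most $C\log(2m)/j$.

Let $t$ be regular and $i>n$. At most $j(x_i-t)/2$ powers of two lie in $[n+1,i]$. Hence
$$\frac{i}{n+1}\le2\cdot2^{j(x_i-t)/2}\le2|y_i|^{1/2}.$$
For $i\le n$ we have $1/(n+1)\le1/i$ and $|(1-y_i)^{-1}-1|\le|y_i|^{1/2}/|1-y_i|$. Thus for regular $t$
$$\frac1{n+1}\Big|\sum_i\frac1{1-y_i}-n\Big|\le Y:=\sum_i\frac2i\,\frac{|y_i|^{1/2}}{|1-y_i|}.$$

A term with $\xi_i=0$ vanishes. For any other term, $\log|y_i|$ is uniform in an interval of length $j\Lambda$, and $\arg y_i$ is uniform and independent of it. So the mean of $|y_i|^{1/2}/|1-y_i|$ is at most
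$$\frac1{2\pi j\Lambda}\int_{\mathbb C}\frac{dA(y)}{|y|^{3/2}|1-y|}\le\frac C{j\Lambda}.$$
The mean of $Y$ is therefore at most $C\log(2m)/(j\Lambda)$. Apply Markov's inequality. Q.E.D.

Let $G$ satisfy the hypotheses of Proposition 2. We recall Landau's lemma (Titchmarsh (1986, § 3.9, Lemma α)). If $|G/G(w_0)|<e^M$ on $D(w_0,r)$, with $M>1$, and $\zeta_1,\dots,\zeta_m$ are the zeros in $D(w_0,r/2)$, then
$$H(w)=\frac{G'(w)}{G(w)}-\sum_{i=1}^m\frac1{w-\zeta_i}$$
satisfies $|H|\le CM/r$ on $D(w_0,r/4)$. Take $|w_0|\le1$ with $|G(w_0)|\ge1$, and $r=404$. Then $|H|\le CL$ on $D(0,100)$, and $m\le CL$ by Jensen's formula. Write $n(c,r)$ for the number of $\zeta_i$ in $D(c,r)$.

Let $|c|\le20$, $0<|v|\le20$, $j\ge2$ and $\omega=e^{2\pi i/j}$. For $a=0,1$ define
$$S_a=\frac1j\sum_{s=0}^{j-1}(v\omega^s)^{a+1}\,\frac{G'}{G}(c+v\omega^s).$$
This takes $j$ evaluations. Partial fractions and the Taylor series of $H$ on $D(c,80)$ give
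$$S_a=\sum_{i=1}^m\frac{(\zeta_i-c)^a}{1-y_i}+E_a,\qquad y_i=\Big(\frac{\zeta_i-c}{v}\Big)^j,\qquad|E_a|\le CL\Big(\frac{|v|}{80}\Big)^j.\tag{2}$$

Put $j(\Lambda)=16+\lceil K\ell/\Lambda\rceil$. To *probe* the annulus $t_1\le|w-c|\le t_2$, let $\Lambda=\log(t_2/t_1)$ and $j=j(\Lambda)$. Draw $2\lceil K\log\ell\rceil+1$ independent values of $v$ as in Lemma 1, with $t_1\le|v|\le t_2$, and return the median of $\operatorname{Re}S_0$. The number of evaluations is
$$O\big((1+\ell/\Lambda)\log\ell\big).\tag{3}$$
Note that $e^{-j\Lambda}\le L^{-K}$.

**LEMMA 2.** *Let $|c|\le20$. Each of the following holds except with probability $\ell^{-K/2}$.*

a) *For $0<t\le1$, let $N(c,t)$ be the result of a probe with radii $t,2t$. If $n(c,2t)=0$ then $N(c,t)<\frac12$, and otherwise $N(c,t)\le1.1\,n(c,2t)$. If $n(c,t)\ge1$ then $N(c,t)\ge0.9\,n(c,t)$.*

b) *Let $r\le2$ and $\nu=n(c,r)\ge1$, and let $R$ be the largest distance from $c$ to a zero in $D(c,r)$. Probe with radii $t_1<t_2$, where $t_2^2/t_1\le r$. If the result is less than $\nu-\frac12$ then $R\ge t_1$, and otherwise $R\le t_2$.*

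*Proof.* For large $K$, the exceptional probability in Lemma 1 is at most $\frac1{10}$.

In a) we have $|E_0|\le CL^{1-K}\le\frac1{40}$. So with probability at least $\frac9{10}$ a sample satisfies $|S_0-n|\le(n+1)/20$, where $n=n(c,|v|)$. Its real part then obeys the stated inequalities.

In b) we have $|v|\le re^{-\Lambda}$. So $E_0$ and the zeros outside $D(c,r)$ together contribute at most $CL^{1-K}\le\frac1{40}$ to (2). Up to this error,
$$\nu-S_0=\sum\frac1{1-1/y_i},$$
summed over the zeros $\zeta_i\ne c$ in $D(c,r)$. Apply Lemma 1 to the numbers $1/(\zeta_i-c)$ and $1/v$. With probability at least $\frac9{10}$ we get $|\nu-S_0-n'|\le(n'+1)/20$, where $n'$ counts those of these zeros with $|\zeta_i-c|\ge|v|$. Then $\nu-\operatorname{Re}S_0\le0.05$ if $R<t_1$, and $\nu-\operatorname{Re}S_0\ge0.9$ if $R>t_2$.

In both cases the median obeys these inequalities unless most samples fail. That has probability at most $0.4^{K\log\ell}\le\ell^{-K/2}$. Q.E.D.

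**LEMMA 3.** *Let $|c|\le20$, $r\le2$ and $0<\lambda\le\frac1{10}$. Suppose $D(c,r)$ contains $\nu\ge1$ zeros, all lying in $D(c,\lambda r)$. Take $v=r\sqrt\lambda$ and $j=j(\log(1/\lambda))$. Then $\nu$ is the integer nearest to $S_0$, and $c+S_1/\nu$ is within $\lambda^4r$ of the centroid of these zeros.*

*Proof.* These zeros have $|y_i|\le\lambda^{j/2}$, so their terms in (2) differ from $(\zeta_i-c)^a$ by at most $2r^a\lambda^{j/2}$. Every other term has modulus at most $2r^a\lambda^{j/2}$, and $|E_a|\le CLr^a\lambda^{j/2}$. Since $\lambda^{j/2}\le\lambda^8L^{-K/2}$, the total error is at most $r^a\lambda^4$. Q.E.D.

We can now describe the search. A *test* is a probe interpreted by Lemma 2b, with $\nu$ supplied by Lemma 3.

SEARCH. Put $\delta=2^{-200L}$ and $(c,r)=(0,2)$.

(i) If $r\le\delta$, return $c$. Otherwise let $s=r/1000$. Take at most $C$ points of $D(c,5r)$ that come within $s$ of every point of this disc. Mark each such point $p$ for which $N(p,s)\ge\frac12$.

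(ii) If two marked points $p,p'$ are more than $80s$ apart, compute $N(p,20s)$ and $N(p',20s)$, and name the points so that the first value is not the larger. Replace $(c,r)$ by $(p,2s)$ and go to (i). If there is no such pair, take any marked $p$ and put $\lambda=\frac1{10}$.

(iii) If $\lambda r\le\delta$, return $p$. Otherwise apply Lemma 3 at $p$, and replace $p$ by the approximate centroid. Test the radii $\lambda^3r,\lambda^2r$ about the new $p$. If the verdict is $R\le\lambda^2r$, replace $\lambda$ by $\lambda^2$ and repeat (iii).

(iv) Put $t_1=\lambda^3r$ and $t_2=3\lambda r$. While $t_2>2t_1$, test the radii $u_1=t_1^{2/3}t_2^{1/3}$ and $u_2=t_1^{1/3}t_2^{2/3}$ about $p$; replace $t_1$ by $u_1$ if the verdict is $R\ge u_1$, and $t_2$ by $u_2$ otherwise. When $t_2\le2t_1$, replace $(c,r)$ by $(p,t_2)$ and go to (i).

*Proof of Proposition* 2. Assume first that every probe behaves as in Lemma 2. We show that at step (i) the disc $D(c,r)$ always contains a zero, and that the successive discs $D(c,10r)$ are nested. In particular $r\le2$ and all centers stay in $D(0,20)$.

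By Lemma 2a, each marked point is within $2s$ of a zero, and each zero in $D(c,5r)$ is within $s$ of a marked point.

Suppose (ii) finds a pair. The discs $D(p,40s)$ and $D(p',40s)$ are disjoint and lie in $D(c,10r)$. Hence
$$n(p,20s)\le\frac{N(p,20s)+N(p',20s)}{1.8}\le\frac{1.1}{1.8}\,n(c,10r).$$
So the new disc has the required properties, and $n(c,10r)$ falls to at most two thirds of its value.

Suppose there is no pair. Let $Z$ be the set of zeros in $D(c,5r)$. It meets $D(c,r)$ and lies in $D(p,81s)$. Thus $Z\subset D(p,\lambda r)$ when (iii) begins, and $Z\subset D(p,3\lambda r)$ after $p$ is replaced. At both times $|p-c|\le1.3r$, so $Z$ is exactly the set of zeros in $D(p,r)$. Lemmas 3 and 2b therefore apply. If (iii) is repeated, then again $Z\subset D(p,\lambda r)$.

In (iv), Lemma 2b applies because $u_2^2/u_1=t_2\le r$. The inequality $t_1\le\max_{\zeta\in Z}|\zeta-p|\le t_2$ holds throughout. The centroid of $Z$ is within $\lambda^4r\le t_1/2$ of $p$. So at the end $Z\subset D(p,t_2)$ and $\operatorname{diam}Z\ge t_1/2\ge t_2/4$. Also $D(p,10t_2)\subset D(c,10r)$, since $t_2\le0.3r$. At the next step (i), two zeros of $Z$ are at least $250s$ apart, for the new $s$. Hence (ii) then finds a pair.

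It follows that at least every second visit to (ii) finds a pair. Since $1\le n(c,10r)\le CL$, there are at most $C\ell$ visits. By (3), steps (i) and (ii) cost $O(\ell\log\ell)$ evaluations per visit.

In (iii), $\Lambda=\log(1/\lambda)$ doubles at each repetition and lies between $\log10$ and $CL$. In (iv), $\Lambda=\frac13\log(t_2/t_1)$ is multiplied by $\frac23$ at each test and lies between $\frac13\log2$ and $CL$. So each of these loops makes at most $C\ell$ probes, with $\sum1/\Lambda\le C$. By (3) each loop costs $O(\ell\log\ell)$ evaluations, including those for Lemma 3.

Altogether there are at most $C\ell^2$ probes and $O(\ell^2\log\ell)$ evaluations. The returned point lies in $D(0,20)$ and within $\delta$ of a zero. Cauchy's estimate gives $|G'|\le2^{199L}$ on $D(0,21)$, so $|G|\le2^{-L}$ at that point.

In general, abandon the search if it exceeds this number of evaluations or meets an undefined step. The probability of a first wrong probe is at most $C\ell^{2-K/2}\le\frac12$. Q.E.D.

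*Proof of Theorem* A. If $d<6L$, then $g=f$ satisfies (1), has a zero in $D(0,2)$, and has maximum at least $1$ on the unit disc. So Proposition 2 applies to $g$. If $d\ge6L$, then $z_0$ is good with probability at least $\frac12$. In that event Proposition 2 applies to $g$ or to $g-\varepsilon/2$, by (1) and Proposition 1b.

Since $\varepsilon/2+2^{-L}<\varepsilon$, each cycle succeeds with probability at least $\frac14$. The cycles are independent, and each makes $O(\ell^2\log\ell)$ evaluations. Q.E.D.

**3.** We turn to Theorem B. The hard polynomials are compositions of random ones. Each layer forces the algorithm to begin its fast convergence afresh.

For a single layer we perturb by a polynomial that vanishes at the earlier points. This device is classical in the study of optimal order; see Brent–Winograd–Wolfe (1973). What matters here is that evaluations far from the zeros give almost no help.

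Let $P$ be monic of degree $k$, with the other coefficients independent centered complex Gaussians of variance $k^{-2}$. Call $P$ *tame* if $P\in P_k(1)$. This fails with probability at most $ke^{-k^2}$. For tame $P$,
$$|P'(x)|\le6^k\quad(|x|\le3),\qquad|P(x)|\ge|x|^k/3\quad(|x|\ge\tfrac52).\tag{4}$$
Call an evaluation at $x$ *near* if $|x|<3$. Put $\theta=12^{-k}$ and $\eta_r=\theta^{4^r}$.

**LEMMA 4.** *Suppose an algorithm makes at most $N$ adaptive evaluations of $P$, where $1\le N<k/2$. Except with probability $k\theta+ke^{-k^2}$, the polynomial $P$ is tame and, for every $r$, the $r$th near evaluation has $|P(x)|\ge\eta_r$.*

*Proof.* Condition on the history before some evaluation, and suppose that this is the $r$th near one, at $x$. Let $y_1,\dots,y_{r-1}$ be the earlier near points, and let $u$ run over the other earlier points. Call $x$ *fresh* if $|x|\le\frac52$ and $|x-y_a|\ge\theta\eta_a$ for all $a<r$.

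Each evaluation reveals two linear forms in the coefficients, chosen according to the earlier answers. So the conditional law of the coefficients is Gaussian, with variance $k^{-2}$ in every direction of the common kernel of the forms revealed so far. This kernel contains
$$q(w)=\prod_{a<r}(w-y_a)^2\prod_u(1-w/u)^2,$$
which has degree less than $k$. The Euclidean norm of its coefficients satisfies $\|q\|\le4^{2N}\le4^k$.

Suppose $x$ is fresh. Then $|1-x/u|\ge\frac16$ and $|x-y_a|\ge\eta_a^{5/4}$. Hence
$$|q(x)|\ge6^{-k}\prod_{a<r}\eta_a^{5/2}=6^{-k}\,\theta^{-10/3}\,\eta_r^{5/6}.$$
The conditional standard deviation of $P(x)$ is at least $|q(x)|/(k\|q\|)\ge\eta_r^{5/6}$. So $|P(x)|<\eta_r$ has conditional probability at most $\eta_r^{1/3}\le\theta$.

Except with the stated probability, then, $P$ is tame and every fresh point satisfies the claim. The other near points follow by induction and (4). If $|x|>\frac52$, then $|P(x)|\ge1$. If $|x-y_a|<\theta\eta_a$, then $|P(x)|\ge\eta_a-6^k\theta\eta_a\ge\eta_r$. Q.E.D.

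*Proof of Theorem* B. Let $b=|\log\varepsilon|$ be large, so that $\ell_0=\log b$. Put
$$k=\lceil\ell_0^2\rceil,\qquad n=\Big\lfloor\frac{\ell_0}{10\log k}\Big\rfloor,\qquad t=\lfloor\ell_0/4\rfloor,\qquad N=nt,\qquad\lambda=e^{\sqrt b}.$$
Then $N<k/2$, and $N$ has order $\ell_0^2/\log\ell_0$. Since $4^t\le b^{0.35}$, we have $\lambda\eta_t\ge3$, both in degree $k$ and in degree $k+1$.

Take independent copies $P_1,\dots,P_n$ of $P$. Define $F(w_1)=w_{n+1}$ by
$$w_{i+1}=\lambda P_i(w_i).$$
Its degree is $m=k^n$. Its leading coefficient $\kappa$ is not random, and $\kappa\le\lambda^m$. If the $P_i$ are tame, (4) shows that
$$|w_i|\ge3\ \Longrightarrow\ |w_{i+1}|\ge3.\tag{5}$$
In particular the zeros of $F$ then lie in $|w|<3$.

Construct $\hat F$ independently in the same way from polynomials of degree $k+1$, with degree $\hat m=(k+1)^n$ and leading coefficient $\hat\kappa$. The integers $m,\hat m$ are coprime and at most $b^{1/5}$. As $d>m\hat m$, we can write $d=sm+\hat s\hat m$ with integers $s,\hat s\ge1$. Set
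$$f(z)=\frac{F(12mz^s)}{\kappa(12m)^m}\cdot\frac{\hat F(12\hat mz^{\hat s})}{\hat\kappa(12\hat m)^{\hat m}}.$$

This is monic of degree $d$. Suppose all $2n$ layers are tame. As a polynomial in $z^s$, the first factor has its zeros within $1/(4m)$ of the origin. So the moduli of its coefficients sum to at most $e^{1/4}$, and the same holds for the second factor. Since $e^{1/2}<2$, we have $f\in P_d(1)$.

Each denominator is at most $\exp(2b^{7/10})\le\varepsilon^{-1/2}$. So $|f(z)|<\varepsilon$ forces one of the two numerators to have modulus less than $1$.

Consider an algorithm that makes at most $N-1$ evaluations, and count its output as one more. Fix its random choices and all layers but one, say $P_i$. A point $z$ then determines $w_i$, and $P_i(w_i),P_i'(w_i)$ determine $f(z),f'(z)$. So the run is an adaptive sequence of at most $N$ evaluations of $P_i$. The conclusion of Lemma 4 therefore holds for all $2n$ layers at once, with probability tending to $1$ as $b\to\infty$. Assume that it does.

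Say that an evaluation *reaches level* $i$ of $F$ if $|w_i|<3$, where $w_1=12mz^s$. By (5), one that reaches level $i+1$ also reaches level $i$. The first $t$ evaluations that reach level $i$ have $|w_{i+1}|\ge\lambda\eta_t\ge3$. Hence level $i+1$ is first reached at least $t$ evaluations later than level $i$. So level $n+1$ is not reached in $N=nt$ evaluations. The same holds for $\hat F$, and the output has $|f(z)|\ge\varepsilon$.

Thus the algorithm succeeds with probability tending to $0$, for a random $f$ that lies in $P_d(1)$ with probability tending to $1$. Both limits are uniform in $d$ and in the algorithm. For large $b$, some $f\in P_d(1)$ therefore has success probability less than $\frac12$. Q.E.D.

**4.** Here we count operations and prove Theorems C and D. For polynomials of degree at most $n$, a product or a substitution $p(\alpha+\beta w)$ costs $O(n\log n)$, and evaluation at $n$ points costs $O(n\log^2n)$. See Aho–Steiglitz–Ullman (1975) and Borodin–Munro (1975).

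We also use the theorem of Neff–Reif (1996): if $b\ge n\ge2$, all zeros of a monic polynomial of degree $n$ with coefficients of modulus less than $2^b$ can be found within $2^{-b}$ in $O(n\log^5n\log b)$ operations. Renegar's earlier bound $O(n^3\log n+n^2\log n\log b)$ would be enough for Theorem D, and for Theorem C when $|\log\varepsilon|\le d^{1/3}$.

**LEMMA 5.** *Let $b\ge n\ge2$. Given $p$ of degree at most $n$ with coefficients of modulus at most $2^b$, one can compute a list of $n+1$ points in $O(n\log^5n\log b)$ operations with the following property. If $\max_{|w|\le1}|p(w)|\ge2^{-b}$, every zero of $p$ in $D(0,3)$ is within $2^{-b}$ of a listed point.*

*Proof.* Put $\delta=2^{-b-1}$, $\eta=\delta(\delta/15)^{n+1}$ and $p^*=p+\eta w^{n+1}$. The polynomial $p^*/\eta$ is monic with coefficients of modulus at most $2^{O(nb)}$. List its zeros $w_i$ to within $\delta$.

Suppose a zero $\zeta\in D(0,3)$ of $p$ is at distance at least $\delta$ from every $w_i$. For $|w|\le1$ we then have $|w-w_i|\le(5/\delta)|\zeta-w_i|$, so
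$$|p^*(w)|\le(5/\delta)^{n+1}|p^*(\zeta)|\le(15/\delta)^{n+1}\eta=\delta.$$
Thus $|p|\le\delta+\eta<2^{-b}$ on the unit disc, contrary to the hypothesis. Q.E.D.

In the next two lemmas $6L\le d$, and $h,\rho,g$ are as in § 2. The first is an instance of the method of conditional expectations.

**LEMMA 6.** *A good $z_0$ can be found deterministically in $O(d)$ operations.*

*Proof.* Let $n$ be the least power of two exceeding $d$. Start with $P(z)=f(\rho z)$ and $c=1$. We maintain
$$|c|=1,\qquad\deg P<n,\qquad P\equiv f(\rho z)\bmod(z^n-c),\qquad\|P\|\ge\rho^d,$$
where $\|P\|$ is the Euclidean norm of the coefficients.

Write $P=U+z^{n/2}V$ with $\deg U,\deg V<n/2$. By the parallelogram law, one of the two square roots $s$ of $c$ has $\|U+sV\|\ge\|P\|$. Replace $(P,n,c)$ by $(U+sV,n/2,s)$. This costs $O(n)$. When $n=1$ we have $|f(\rho c)|\ge\rho^d\ge2^{6L}$, so $z_0=c$ is good. Q.E.D.

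The second lemma uses short expansions on blocks of coefficients, an idea familiar from fast multipole methods and approximate Fourier transforms.

**LEMMA 7.** *Given $z_0$, one can compute in $O(d\log(2+L/\log d))$ operations a polynomial $T=\sum_{i\le57L}\tau_iw^i$ with $|\tau_i|\le2^{55L}6^{-i}$ and $|T-g|\le2^{1-2L}$ on $D(0,3)$.*

*Proof.* We choose a polynomial $\tilde g$ with $|\tilde g-g|\le2^{-2L}$ on $D(0,6)$, and let $T$ be its truncation at degree $57L$. By (1), $|\tilde g|\le2^{55L}$ on that disc. Cauchy's estimates then give both inequalities.

If $L>d^{1/10}$, take $\tilde g=g$. It is computed in $O(d\log d)$ operations, which is within the bound.

Suppose $L\le d^{1/10}$, so that $d\ge2^{50}$. Put $B=\lceil\sqrt d\,\rceil$ and $k=\lceil220L/\log_2d\rceil$. Then $k\le B$ and $6hB\le72L/\sqrt d\le d^{-1/4}$. With $b_j=a_jz_0^j$, and $b_j=0$ for $j>d$, write
$$g(w)=\sum_{0\le s\le d/B}(1+hw)^{sB}g_s(w),\qquad g_s(w)=\sum_{j<B}b_{sB+j}(1+hw)^j.$$
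Obtain $\tilde g$ by replacing each $g_s$ by its remainder modulo $w^k$. On $D(0,6)$ this changes $g_s$ by at most
$$B\sum_{i\ge k}\frac{(6hB)^i}{i!}\le2Bd^{-k/4}.$$
On that disc $|1+hw|^{sB}\le e^{36L}\le2^{52L}$. Hence $|\tilde g-g|\le4d\cdot2^{52L}d^{-k/4}\le2^{-2L}$.

To compute $g_s$ modulo $w^k$, cut its coefficients into $\lceil B/k\rceil$ pieces of length $k$. Substitute $1+hw$ in each piece, and combine the pieces by Horner's rule in $(1+hw)^k$, modulo $w^k$. This costs $O(B\log k)$ for each $s$, and $O(d\log k)$ in all.

Finally compute $T$ by Horner's rule in $(1+hw)^B$, modulo $w^{57L+1}$. This costs $O(\sqrt d\,L^2)=O(d)$. Q.E.D.

*Proof of Theorem* C. For bounded $d$ the hypothesis bounds $|\log\varepsilon|$, and we apply the root finder to $f$ directly. For large $d$ we have $L=O(d/\log^5d)$, so $6L\le d$.

Compute a good $z_0$ and then $T$ by Lemmas 6 and 7. By Proposition 1b, $T$ or $T-\varepsilon/2$ has a zero in $|w|<2$. Both have modulus greater than $1$ at $w=1$. Apply Lemma 5 to both, with $n=b=57L$. Since $|T'|\le2^{55L}$ on $D(0,3)$, some listed point $w\in D(0,3)$ has $|T(w)|\le\varepsilon/2+2^{-2L}$. Find such a point by evaluating $T$ on the lists. Then
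$$|g(w)|\le\varepsilon/2+3\cdot2^{-2L}<\varepsilon.$$

The work after Lemma 7 is $O(L\log^6L)$. This is $O(d)$ if $L\le d^{1/10}$, and $O(d\log d)$ otherwise. Since $L=O(\log d+|\log\varepsilon|)$, the stated bound follows.

For the last assertion, run any deterministic algorithm on $z^d-1$ with $\varepsilon\le\frac14$. Its output has $|z|^j>\frac34$ for all $j\le d$. If it did not read some $a_j$ with $0<j<d$, it would give the same output for $z^d+z^j-1$. But this polynomial has modulus greater than $\frac12$ there. Q.E.D.

For Theorem D we need to know that a random $f$ usually has a well conditioned zero well inside the unit disc. Part a) below is an area argument of the kind used in Smale (1981). Jensen's formula is the usual tool for estimates like b); see Sodin–Tsirelson (2005).

**PROPOSITION 3.** *Let $f$ be uniformly distributed in $P_d(1)$.*

a) *The probability that some zero has $|f'(\zeta)|<x$ is at most $4x^2$.*

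b) *For an integer $2\le q\le d$, the probability that $f$ has no zero in $D(0,1-1/q)$ is at most $(41/\sqrt q)^q$.*

*Proof.* For a), fix $a_1,\dots,a_{d-1}$. The event requires $-a_0$ to lie in the image of $\{z:|z|<2,\ |f'(z)|<x\}$ under $f-a_0$. This image has area at most $4\pi x^2$.

For b), put $R=1-1/q$, $\omega=e^{2\pi i/q}$ and
$$\Pi(\theta)=\prod_{s=0}^{q-1}|f(Re^{i\theta}\omega^s)|^{-1}.$$
If there is no zero in $D(0,R)$, the mean of $\log\Pi$ over $\theta$ is $-q\log|a_0|\ge0$. The mean of $\Pi$ is then at least $1$. So it suffices to bound the expectation of $\Pi(\theta)$ for each fixed $\theta$.

Fix $a_q,\dots,a_d$. For $j<q$ the variables $u_j=a_jR^je^{ij\theta}$ are independent and lie in the unit disc. Since $R^{-2j}\le e^2$, each has density at most $e^3$ times the Gaussian density $\pi^{-1}e^{-|u|^2}$. At the price of a factor $e^{3q}$ we may therefore take the $u_j$ to be standard Gaussians.

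The $q$ values $X_s=f(Re^{i\theta}\omega^s)$ are then independent Gaussians of variance $q$, because the normalized Fourier matrix is unitary. Whatever its mean, $X_s$ satisfies $\Pr(|X_s|<x)\le x^2/q$. So $1/|X_s|$ has expectation at most $2/\sqrt q$. Finally $2e^3<41$. Q.E.D.

The algorithm runs through stages $q=2,3,\dots$. At stage $q$ put
$$\sigma=2^{-q},\qquad A=2^{4q},\qquad\delta=2^{-8q},\qquad R=\begin{cases}1-1/q,&q\le d,\\2,&q>d.\end{cases}$$
Let $p$ be the sum of the terms of $f$ of degree at most $60q^2$. On $D(0,R+\frac1{2q})$ we have
$$|f'|,\,|f''|,\,|p'|,\,|p''|\le A,\qquad|f-p|,\,|f'-p'|\le2^{-12q}.\tag{6}$$
Indeed, for $q\le d$ comparison with the geometric series bounds the derivatives by $16q^3$ and the differences by $244q^4e^{-30q}$. For $q>d$ the derivatives are at most $q^33^q$, and $p=f$.

**LEMMA 8.** *Let $\phi$ be $f$ or $p$. Suppose $|z|\le R+\frac1{4q}$, $|\phi'(z)|\ge\sigma$ and $|\phi(z)|\le\sigma\delta/2$. Then $\phi$ has a zero within $\delta$ of $z$, the point $z$ is an approximate zero of $\phi$, and its Newton iterates satisfy $|\phi(z_t)|\le2^{-2^t}$.*

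*Proof.* The bounds (6) hold on $D(z,2\delta)$, and $A\delta\le\sigma/8$. On $|w-z|=\delta$,
$$|\phi(w)-\phi'(z)(w-z)|\le\sigma\delta/2+A\delta^2/2<\sigma\delta.$$
Rouché's theorem gives a zero $\zeta$ with $|\zeta-z|<\delta$.

On $D(\zeta,\delta)$ we have $|\phi'|\ge\sigma/2$. So a Newton step takes a point $w$ of this disc to within $(A/\sigma)|w-\zeta|^2$ of $\zeta$. By induction $|z_t-\zeta|\le8^{1-2^t}|z-\zeta|$, and then $|\phi(z_t)|\le A|z_t-\zeta|\le2^{-2^t}$. Q.E.D.

STAGE $q$. Apply Lemma 5 to $p$ with $n=b=60q^2$. If a listed point $z$ satisfies
$$|z|\le R+\tfrac1{4q},\qquad|p'(z)|\ge2\sigma,\qquad|p(z)|\le2^{-12q},$$
output it and stop. Otherwise go to stage $q+1$.

*Proof of Theorem* D. By (6), an output satisfies the hypotheses of Lemma 8 for $f$. So it has the asserted properties. Stage $q$ takes $O(q^4)$ operations, whatever the value of $d$.

Suppose $f$ has a zero $\zeta\in D(0,R)$ with $|f'(\zeta)|\ge4\sigma$. We claim that stage $q$ stops. By (6), $|p(\zeta)|\le2^{-12q}$ and $|p'(\zeta)|\ge3\sigma$. So $p$ has a zero within $\delta$ of $\zeta$, by Lemma 8.

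The maximum of $|p|$ on the unit disc is at least $3\sigma/q$ if $q\le d$, by Cauchy's estimate, and at least $1$ if $q>d$. Hence Lemma 5 lists a point $z$ within $2^{-16q}$ of that zero of $p$. It satisfies
$$|z-\zeta|\le2\delta,\qquad|p'(z)|\ge3\sigma-2A\delta\ge2\sigma,\qquad|p(z)|\le A\,2^{-16q}=2^{-12q}.$$
This proves the claim.

For $q>d$ the disc $D(0,R)$ contains all the zeros. So for every $q\ge2$, Proposition 3 shows that stage $q+1$ is reached with probability at most $64\cdot4^{-q}+(41/\sqrt q)^q$. The algorithm therefore stops almost surely. Its average cost is
$$O\Big(1+\sum_{q\ge2}(q+1)^4\big(64\cdot4^{-q}+(41/\sqrt q)^q\big)\Big),$$
which is finite and independent of $d$. Q.E.D.

**5.** We close with some problems that remain open.

(1) Theorems A and B leave a factor of order $\log^2\ell$. In the upper bound, one factor $\log\ell$ comes from taking medians. In the lower bound, one comes from using layers whose degree exceeds the number of evaluations. What is the exact order?

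(2) Theorem B gives no growth with $d$ when $\varepsilon$ is fixed. Is the average number of evaluations then bounded independently of the degree?

(3) We have shown Theorem C to be optimal only when $1/\varepsilon$ is bounded by a power of $d$, and it does not cover $|\log\varepsilon|>d/\log^5d$. Does its estimate hold for every $\varepsilon$?

(4) The sums $S_a$ are computed close to clusters of zeros, where rounding matters. It would be useful to know how accurate the evaluations must be for Theorem A to remain true.
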